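# The Price of a Neuron: Sample Complexity of Two-Layer Bayesian Networks and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling arguments estimate the sample complexity of a Bayesian network by comparing a few feature learning patterns. We determine what this comparison should return for two-layer networks with Gaussian inputs, Gaussian weights and an odd analytic activation.

In standard scaling and for every target, the negative log prior probability of a small test error is $N+\min(Md+|\vartheta|^2)$. Here $N$ is the width, $d$ is the input dimension, and the minimum runs over $M$-neuron networks $\vartheta$ that approximate the target. The formula holds up to logarithms and a constant factor in the accuracy, at polynomial scales with $N\ge d$, and below $d^m$ if the activation is a polynomial of degree $m$. At fixed ridge, it gives the number of samples a posterior draw needs in order to generalize. For non-polynomial activations, sufficiency is proved for the truncated squared error.

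The resulting exponents can be very hard to evaluate. For a cubic network of suitable width learning the trace of a product of three matrices, the sample complexity in the zero-ridge limit is $d^{1+\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

Finally, we prove the effective-ridge conjecture of Rubin, Davidovich and Ringel up to logarithms, for bounded activations in our class, any fixed depth, polynomially small ridge, and sample sizes polynomially below $Nd$.

## 1 Introduction

How many samples does a Bayesian model need to learn a given function? For Gaussian processes there is a general answer: the prior mass near the target is governed by an approximation problem in the reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008). For networks that learn features, sharp answers have mostly been obtained one family of targets at a time.

Rubin, Davidovich and Ringel (2025), henceforth RDR, propose a general route. They bound the sample size from below by the ridge times an *energy*, which measures how rarely a prior draw aligns with the target. They then estimate this energy by optimizing over three patterns: lazy neurons, Gaussian amplification of a feature, and specialized neurons. Their work raises three questions:

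- Does such a short list of patterns determine when the test error becomes small?
- Can the exponent always be found by hand?
- Does the bound survive as the ridge vanishes, as they conjecture?

One side of the first question is understood. If a narrow network fits the target, a wide one gives the target substantial prior mass (Buzaglo et al., 2024). The converse is harder, since a wide network could spread the computation over weak, correlated changes in all its neurons. Vaintrob and Hänni (2026) prove a converse for mean-field networks that equates learnability from polynomially many samples with representability at polynomial width. That equivalence does not identify exponents. Baglioni et al. (2026) find, through replica calculations and sampling, that a few units condense when the sample size is proportional to the width.

We prove a converse that loses only logarithmic factors. For Gaussian inputs, odd analytic activations and the parameter ranges of Section 2, our main results are:

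1. **One pattern suffices, for every target.** In a two-layer network, the cheapest way to reach a small test error is, up to logarithms and an additive cost $N$, to specialize some neurons and silence the rest (Theorem 1). At fixed ridge, with standard or weaker readout weight decay, this cost is the sample complexity of a posterior draw (Theorem 2). For non-polynomial activations, sufficiency concerns the truncated error.
2. **The alignment bound survives overfitting.** For bounded activations and any fixed depth, RDR's bound holds with the ridge replaced by an inverse power of $\log d$. This covers polynomially small ridges and sample sizes polynomially below $Nd$ (Theorem 3).
3. **A sample complexity exponent equal to $1+\omega/2$.** This is the zero-ridge exponent for an explicit cubic target and a two-layer cubic network of suitable width (Theorem 4). Any scaling rule that evaluated it would determine the exponent of matrix multiplication.

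All proofs are in the supplementary material.

## 2 Setup

Inputs are $x\sim\mathcal N(0,I_d)$, and $\|\cdot\|$ is the corresponding $L^2$ norm. The target $y$ is any function with $\|y\|\le1$. Except in Section 4, the network is

$$f(x)=\sum_{i=1}^N b_i\,\phi_{w_i}(x),\qquad \phi_w(x)=\sigma(w\cdot x/\sqrt d),\qquad b_i=a_i/\sqrt\lambda .$$

Under the prior $p_0$, all entries of $a$ and $W=(w_i)$ are independent standard Gaussians. Standard scaling is $\lambda=N$. Given $P$ independent inputs $x_\nu$ and a ridge $\kappa>0$, the posterior is

$$\pi(df)=\frac1Z\exp\Big(-\frac1{2\kappa}\sum_{\nu=1}^P[f(x_\nu)-y(x_\nu)]^2\Big)\,p_0(df).$$

The activation $\sigma$ is odd and nonlinear. It extends holomorphically to a strip around the real axis, with at most polynomial growth there. Examples are erf, tanh and odd polynomials.

We fix an arbitrary $s\ge3$ and assume that $d$ is large and

$$d\le N\le d^s,\qquad d^{-s}\le\lambda\le d^s .$$

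Set $D_*=d^{\min(s,\deg\sigma)}$, with $\deg\sigma=\infty$ for non-polynomial $\sigma$. A ceiling of this kind is needed for polynomials, whose function space has dimension $O(d^{\deg\sigma})$.

Constants $c,C>0$ depend only on fixed parameters and never on the target. The symbol $L$ denotes a factor $(\log d)^C$. All three may change from line to line.

## 3 Learning Energy and Sample Complexity

RDR study the alignment $A_f=\langle f,y\rangle/\langle y,y\rangle$ through a Chernoff energy $E(\alpha)$, which satisfies $p_0[A_f\ge\alpha]\le e^{-E(\alpha)}$. Alignment is necessary for a small test error, but it is not sufficient. We therefore study the **learning energy**

$$S(\varepsilon)=-\log p_0\big[\|f-y\|\le\varepsilon\big].$$

### 3.1 Variational analysis

A *subnetwork* is a list $\vartheta=(a_j,w_j)_{j\le M}$ with $M\le N$. It computes $f_\vartheta=\lambda^{-1/2}\sum_j a_j\phi_{w_j}$. Define the **specialization cost**

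$$\mathcal C(\varepsilon)=N+\min\big\{Md+|\vartheta|^2:\ \|f_\vartheta-y\|\le\varepsilon\big\},$$

with $\min\emptyset=\infty$. The three terms pay for silencing the readouts, locating $M$ neurons, and giving them their size. For example, take $M$ neurons with output weights $1/M$ in standard scaling. The expression in braces is then of order $Md+N/M$, which is RDR's specialization energy.

**Theorem 1.** There is a constant $C_0$ such that, for every target and every $d^{-s}\le\varepsilon\le1/C_0$:

- **(a)** If $\mathcal C(\varepsilon)\le d^s$, then $S(2\varepsilon)\le C\,\mathcal C(\varepsilon)\log d$.
- **(b)** $\min\{\mathcal C(C_0\varepsilon),D_*\}\le L\,(S(\varepsilon)+N)$. If $\lambda\le N$, the term $N$ on the right can be dropped.

Part (a) is the familiar narrow-teacher argument. The new content is part (b). Any law $q$ on the weights that has error at most $\varepsilon$ with probability $1/2$ satisfies $\mathrm{KL}(q\|p_0)\ge S(\varepsilon)/2-\log2$. Part (b) therefore compares specialization with every variational ansatz, including non-Gaussian ones and ones that correlate the neurons.

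The proof rests on a small-ball estimate. Let $\tau_M(b)$ be the Euclidean norm of $b$ after deleting its $M$ entries of largest absolute value.

**Lemma 1.** Fix $k\ge2$ with $\mathbb E\,\sigma^{(k)}(G)\ne0$, where $G\sim\mathcal N(0,1)$. For every integer $1\le M\le cd^{k-1}$, every $b\in\mathbb R^N$ and every $y\in L^2$,

$$\Pr\nolimits_W\Big[\big\|\textstyle\sum_i b_i\phi_{w_i}-y\big\|<c\,\tau_M(b)\Big]\le e^{-cMd}.$$

Thus an event of energy $S$ can control only about $S/d$ large readouts. The remaining neurons may still carry signal collectively. We compress that signal into $LS/d$ further neurons by coupling their weights to the prior.

### 3.2 The posterior

In the next theorem $y,N,\lambda,\varepsilon$ and $P$ may depend on $d$. Limits are in probability over the training inputs, as $d\to\infty$.

**Theorem 2.** Fix $\kappa>0$. Let $\lambda\le N$ and $d^{-s}\le\varepsilon\le1/C_0$.

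- **(i) Necessity.** If $P\le\min\{\mathcal C(C_0\varepsilon),D_*\}/L$, then $\pi[\|f-y\|\le\varepsilon]\to0$.
- **(ii) Sufficiency.** Suppose $\varepsilon\to0$, $\mathcal C(\varepsilon)\le d^s$ and $P\ge L\,\mathcal C(\varepsilon)$. Then the truncated error $\mathbb E_x\min\{1,(f-y)^2\}$ of a posterior draw tends to zero. If $\sigma$ and $y$ are polynomials of bounded degree, so does $\|f-y\|$.
- **(iii) Feature learning pattern.** If $P\le D_*/L$ and $M=\lceil P\log^2d/d\rceil$, then $\pi[\tau_M(b)\le C\|f-y\|]\to1$.

Part (iii) says that an accurate posterior draw has negligible readout norm outside roughly $P/d$ neurons. The passage from prior mass to posterior behavior is standard (Ghosal et al., 2000; Castillo, 2008). Theorem 1 makes it explicit for every target.

## 4 Vanishing Ridge

RDR's bound reads $P\gtrsim\kappa E(\alpha)$, which becomes empty as $\kappa\to0$. They conjecture that $\kappa$ can be replaced by an effective ridge of order one.

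Consider a fully connected network of any fixed depth, without biases, whose hidden widths lie in $[d,d^s]$. Hidden weights are Gaussian with variance $1/\text{fan-in}$. The last hidden layer has width $N$, and the readout variance is $1/\lambda$, where $\lambda=N\chi$ and $1\le\chi\le d^s$. Standard scaling is $\chi=1$ and mean-field scaling is $\chi=N$. Define the **memorization energy**

$$\mathcal M=P+\min\{P\chi,\sqrt{PN\chi}\}.$$

**Theorem 3.** Suppose $\sigma$ is bounded on its strip. Fix $\gamma\in(0,1)$, and assume $\mathcal M\le d^{-\gamma}N\min(P,d)$. With probability $1-o(1)$ over the inputs, for all labels bounded by $(\log d)^s$ and all $\kappa\ge d^{-s}$,

$$Z\ge e^{-L\mathcal M},\qquad\text{and hence}\qquad \pi[A_f\ge\alpha]\le e^{L\mathcal M-E(\alpha)}.$$

In standard scaling $\mathcal M\le2P$, and the hypothesis holds whenever $2P\le Nd^{1-\gamma}$. Throughout this range, alignment with non-vanishing probability requires $P\ge E(\alpha)/L$. The range extends far beyond $P=N$, where the readout layer alone can no longer interpolate.

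For general $\chi$, the requirement becomes $P\ge\min\{E,E^2/(N\chi)\}/L$. Inserting RDR's mean-field estimate $E\asymp N\sqrt d$ for a single cubic feature gives $d/L$. Their bound, at $\kappa=1/N$, gives $\sqrt d$.

## 5 Concrete Examples

### 5.1 Many features

Take $\sigma=\mathrm{erf}$, $\lambda=N$ and $y=(6r)^{-1/2}\sum_{j\le r}He_3(x_j)$, with $r\le d$ and $N\ge Lr$. For $d^{-s}\le\varepsilon\le1/2$, the cost $\mathcal C(\varepsilon)$ equals $N+rd$ up to a factor $L$ (Appendix E.1). For $r=1$ and $N$ of order $d$ up to logarithms, this recovers RDR's exponent.

For general $r$, the alignment heuristic minimizes $Md+Nr/M$ and returns $\sqrt{Nrd}$. When $N\ll rd$, its minimizer has far fewer than $r$ neurons. These neurons can align with the target, but they cannot represent it.

### 5.2 Matrix multiplication

Let $d=3n^2$, view $x$ as three $n\times n$ matrices, and take

$$y(x)=n^{-3/2}\operatorname{tr}(X_1X_2X_3).$$

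Let $r_n$ and $\underline r_n$ be the real rank and border rank of this trilinear form. It is classical that

$$n^\omega\le\underline r_n\le r_n\le n^{\omega+o(1)}$$

(Bürgisser et al., 1997, Chapters 15 and 20). The value of $\omega$ is open. It lies in $[2,2.372]$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026).

We say that $P$ samples *suffice at zero ridge* if $\pi[\|f-y\|^2\le\sqrt\kappa]\to1$ in probability as $\kappa\to0$, with everything else fixed.

**Theorem 4.** Let $\sigma(z)=z^3$ and $4n^3\le N\le n^4$, with any $\lambda>0$. Then $P$ samples suffice at zero ridge if $P>6(N+4r_nd)$. They do not suffice if $P<\underline r_nn^2/4$. Hence the least sufficient sample size is

$$P_*=d^{\,1+\omega/2+o(1)}.$$

The network is wide enough to implement schoolbook multiplication, yet its sample complexity is set by the best bilinear algorithm. The alignment energy misses this effect. In standard scaling it is $O(d^{13/8})$ for $\alpha\le1$ (Appendix E.3), whereas $P_*\ge cd^2$.

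Fast multiplication also helps at fixed ridge.

**Corollary 5.** Let $\sigma$ be erf or $z^3$, let $n$ be a power of two, let $N=4n^3$, and fix $\kappa>0$. The conclusion of Theorem 2(ii) holds in each of these cases:

- **(a)** $\lambda=N$ and $P\ge d^{2.42}$.
- **(b)** $P\ge d^{1+\omega/2+\gamma}$ for a fixed $\gamma>0$, and $\lambda=d^{-s}$ with $s=s(\gamma)$ large enough.

| Pattern | $M$ | $Md$ | $\lvert a\rvert^2$ | Minimal cost |
|---|---|---|---|---|
| Schoolbook | $n^3$ | $n^5$ | $n^3$ | $d^{2.5}$ |
| $k$ levels of Strassen | $n^3(7/8)^k$ | $n^5(7/8)^k$ | $4^kn^3$ | $d^{2.412\ldots}$ |

*Table 1. Specialization costs in standard scaling at $N=4n^3$, up to logarithms.*

For the cubic network in case (a) with $P=\lceil d^{2.42}\rceil$, Theorem 2(iii) shows that the readouts concentrate on at most $d^{1.43}\ll n^3$ neurons. Elser (2016) found Strassen's scheme by training a network with a limited number of multiplication units. Here no such limit is imposed, and the Gaussian prior supplies the preference.

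## 6 Discussion

For two-layer networks with odd analytic activations, the idea behind RDR's program is correct: a single simple pattern accounts for the learning energy of every target. The pattern must be optimized over subnetworks that approximate the target, and the difficulty of the problem lies in that optimization. It is elementary for a sum of orthogonal features. Its zero-ridge version, for the trace of a matrix product, is a central open problem of algebraic complexity.

**Limitations.** Theorems 1, 2 and 4 concern two-layer networks and the error of one posterior draw. Alignment and ensemble averages can improve earlier, since they need not pay the term $N$. Our results therefore do not contradict RDR's $\sqrt{Nd}$ prediction for alignment at $N\gg d$. For non-polynomial activations, the two halves of Theorem 2 use different error measures, and we have not removed the truncation. Theorem 3 loses logarithms and does not reach $\kappa=0$. ReLU networks and training time are not treated.

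# Supplementary Material

We use four standard facts.

- **(T1)** On any product of unit spheres in $\mathbb R^{d'}$, a 1-Lipschitz function satisfies $\Pr[|F-\mathbb EF|\ge t]\le2e^{-cd't^2}$ (Ledoux, 2001).
- **(T2)** A law $q$ on a Euclidean space can be coupled to the standard Gaussian with mean squared distance at most $2\,\mathrm{KL}(q\|\mathcal N(0,I))$ (Talagrand, 1996).
- **(T3)** A nonzero degree-$k$ polynomial $g$ of Gaussian variables satisfies $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for $p\ge2$, by hypercontractivity. It also satisfies $\Pr[|g|\le t\|g\|_2]\le Ckt^{1/k}$ (Carbery and Wright, 2001).
- **(T4)** Let $\varphi_i\in\mathbb R^P$ be i.i.d., with $|\varphi_i|^2\le B$ and $\mathbb E\varphi_i\varphi_i^\top\succeq uI$. Then $N^{-1}\sum_{i\le N}\varphi_i\varphi_i^\top\succeq uI/2$, except with probability $Pe^{-uN/(8B)}$ (Tropp, 2012).

## A The Small-Ball Estimate

We prove Lemma 1. Assume $\tau_M(b)>0$, since otherwise the event is empty. Choose $h>0$ so that the numbers $\omega_i=\min(1,b_i^2/h^2)$ sum to $M$. At most $M$ entries satisfy $|b_i|\ge h$, so

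$$\tau_M(b)^2\le Mh^2.\tag{1}$$

**Reduction to a tensor.** Choose $k$ disjoint blocks of $d'=\lfloor d/k\rfloor$ coordinates. The monomials with one coordinate from each block are orthonormal. By Gaussian integration by parts, the coefficients of $\phi_{w_i}$ on these monomials form the tensor

$$\beta_i\,u_i^1\otimes\dots\otimes u_i^k,\qquad \beta_i=\mathbb E_G\,\sigma^{(k)}\Big(\frac{|w_i|G}{\sqrt d}\Big)\prod_{l=1}^k\frac{|w_i^l|}{\sqrt d}.$$

Here $w_i^l$ is the $l$-th block of $w_i$ and $u_i^l$ is its direction. The directions are independent and uniform, and they are independent of $\beta_i$. Concentration of the block norms gives $|\beta_i|\ge c_1>0$, except with probability $e^{-cd}$.

Put $v_i=u_i^1\otimes\dots\otimes u_i^{k-1}$ and $g_i=b_i\beta_iv_i$. If $T$ is the coefficient tensor of $y$, Bessel's inequality gives

$$\Big\|\sum_ib_i\phi_{w_i}-y\Big\|\ge\Big|\sum_ig_i\otimes u_i^k-T\Big|.\tag{2}$$

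**The vectors $g_i$ span many directions.** We follow a resolvent potential, in the spirit of Batson et al. (2012). Define

$$R_i=\Big(I+h^{-2}\sum_{j\le i}g_jg_j^\top\Big)^{-1},\qquad D_i=\operatorname{tr}(I-R_i).$$

The Sherman–Morrison formula gives

$$D_i-D_{i-1}=\frac{|R_{i-1}g_i|^2}{h^2+g_i^\top R_{i-1}g_i}\ge|R_{i-1}v_i|^2\,\frac{b_i^2\beta_i^2}{h^2+b_i^2\beta_i^2}.\tag{3}$$

Suppose $D_{i-1}\le M\le d'^{\,k-1}/4$. We have $\mathbb Ev_iv_i^\top=I/d'^{\,k-1}$ and $R_{i-1}^2\succeq I-2(I-R_{i-1})$. Given the earlier neurons, $|R_{i-1}v_i|^2$ therefore has mean at least $1/2$. It is also a $2\sqrt k$-Lipschitz function of the directions.

Call $i$ *bad* if $D_{i-1}\le M$ and either $|R_{i-1}v_i|^2<1/4$ or $|\beta_i|<c_1$. By (T1), the conditional probability of being bad is at most $e^{-t}$, with $t=cd$. Convexity gives $e^{t\omega_i}-1\le\omega_ie^t$, and hence

$$\mathbb E\exp\Big(t\sum_{i\text{ bad}}\omega_i\Big)\le\prod_i(1+\omega_i)\le e^M.$$

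So the bad indices have total weight below $M/2$, except with probability $e^{M-tM/2}$. On that event either $D_N>M$, or (3) contributes at least $c\,\omega_i$ for every index that is not bad. In both cases $D_N\ge cM$.

**The last block cannot cancel these directions.** Condition on all the $g_i$, with $D_N\ge cM$. Since $R_N\preceq I$, the right side of (2) is at least

$$\Psi=\Big|\sum_i(R_N^{1/2}g_i)\otimes u_i^k-(R_N^{1/2}\otimes I)T\Big|.$$

We have $\sum_iR_N^{1/2}g_ig_i^\top R_N^{1/2}=h^2(I-R_N)$. Thus $\Psi$ is $h$-Lipschitz in $(u_i^k)_i$. The $u_i^k$ are independent and centered, so $\mathbb E\Psi^2\ge h^2D_N$.

By (T1), $\operatorname{Var}\Psi\le Ch^2/d$, and therefore $\mathbb E\Psi\ge h\sqrt{D_N/2}$. Applying (T1) once more gives $\Psi\ge h\sqrt{D_N}/4$, except with probability $2e^{-cMd}$. Together with (1), this proves the lemma. ∎

## B The Learning Energy

### B.1 Derivatives of a neuron

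**Lemma 2.** For $j\in\{1,3\}$ there is a signed measure $\eta_j$ on $[-1,1]$, with at most $L$ atoms and total variation at most $L$, such that

$$\Big\|\partial_t^j\phi_{w+tv}\big|_{t=0}-\int\phi_{w+tv}\,d\eta_j(t)\Big\|\le e^{-c\log^2d}$$

whenever $|w|\le3\sqrt d$ and $|v|=\sqrt d$.

*Proof.* Let $J=\lceil\log^3d\rceil$. For polynomials of degree at most $J$, the Markov brothers' inequality gives $|p^{(j)}(0)|\le J^{2j}\sup_{[-1,1]}|p|$. By the Hahn–Banach and Carathéodory theorems, this functional is represented by a measure $\eta_j$ with at most $J+2$ atoms and total variation at most $J^{2j}$.

Suppose $|w\cdot x|$ and $|v\cdot x|$ are at most $\sqrt d\log d$. Then $t\mapsto\phi_{w+tv}(x)$ is holomorphic and bounded by $L$ within distance $c/\log d$ of $[-1,1]$. Its $l$-th Chebyshev coefficient is therefore at most $Le^{-cl/\log d}$. Truncation at degree $J$ approximates the function and its first three derivatives to within $e^{-c\log^2d}$.

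The remaining inputs have probability at most $e^{-c\log^2d}$. Polynomial growth and Hölder's inequality bound their contribution. ∎

### B.2 Proof of Theorem 1(a)

Take an optimal subnetwork $\vartheta$, and let $\delta=d^{-B}$ for a large constant $B$. Require the following:

- Each parameter of the first $M$ neurons lies within $\delta$ of its value in $\vartheta$.
- Every other neuron satisfies $|a_i|\le\delta$ and $|w_i|\le2\sqrt d$.

This event has prior probability at least $\frac12(c\delta)^{N+Md}e^{-|\vartheta|^2}$. On it all parameters are polynomially bounded, so $\|f-f_\vartheta\|\le d^C\delta\le\varepsilon$. ∎

### B.3 Proof of Theorem 1(b)

Write $S=S(\varepsilon)$ and $\mathcal A=\{\|f-y\|\le\varepsilon\}$. We may assume $S\le cD_*$ for a small $c$, since otherwise there is nothing to prove.

If $\sigma$ is a polynomial, take $k=\deg\sigma$. Otherwise $\sigma$ has infinitely many nonzero Hermite coefficients, and we take one of order $k>s+1$. In both cases Lemma 1 applies with $M_0=\lceil C_1(S+2)/d\rceil$, where $C_1$ is a large constant.

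**Step 1: fix the readouts.** Lemma 1, applied conditionally on $a$, gives

$$p_0\big[\mathcal A\cap\{\tau_{M_0}(b)>C\varepsilon\}\big]\le e^{-S}/4.$$

Since $\mathbb Ee^{|a|^2/4}=2^{N/2}$, we also have $p_0[|a|^2>4(N+S+2)]\le e^{-S}/4$. Hence there is a vector $a$ with

$$\tau:=\tau_{M_0}(b)\le C\varepsilon,\qquad |a|^2\le C(S+N),\qquad \Pr\nolimits_W[\mathcal A\mid a]\ge e^{-S}/2.\tag{4}$$

We next show that $N\le S+1$ when $\lambda\le N$, which gives the last sentence of (b). If $M_0>N/4$, this follows from $N\ge d$. Otherwise, the event $\tau_{M_0}(b)\le C\varepsilon$ forces $|a_i|\le2C\varepsilon$ for at least $N/2$ indices. Its probability is therefore at most $2^N(2C\varepsilon)^{N/2}$, which is below $e^{-N}$ once $C_0$ is large. The same event has probability at least $e^{-S}/2$, so $N\le S+1$.

**Step 2: couple the hidden weights to the prior.** Let $H$ index the $M_0$ largest readouts, or all of them if $M_0\ge N$. By (4), the law of $W$ given $a$ and $\mathcal A$ has divergence at most $S+1$ from the Gaussian. By (T2), we can write $W=W^0+\Delta$, where $W^0$ is standard Gaussian and $\mathbb E|\Delta|^2\le2(S+1)$.

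Because $\sigma$ is odd, the independent functions $\phi_{w_i^0}$ are centered. Therefore $\mathbb E\|\sum_{i\notin H}b_i\phi_{w_i^0}\|^2\le C\tau^2$. By Markov's inequality, some realization has $f\in\mathcal A$ and

$$|\Delta|^2\le8(S+1),\qquad \Big\|\sum_{i\notin H}b_i\phi_{w_i^0}\Big\|\le C\tau,\qquad \max_i|w_i^0|\le2\sqrt d.$$

Split the indices outside $H$ into the set $H'$ where $|\Delta_i|>\sqrt d$ and the remaining set $I$. Then

$$f=\sum_{H}b_i\phi_{w_i}+\sum_{H'}b_i(\phi_{w_i}-\phi_{w_i^0})+\sum_{I}b_i(\phi_{w_i}-\phi_{w_i^0})+\sum_{i\notin H}b_i\phi_{w_i^0}.\tag{5}$$

Discard the last sum, at an error of $C\tau$. Since $|H'|\le8(S+1)/d$, the first two sums use $O((S+N)/d)$ neurons, with total squared norm $O(S+N)$.

**Step 3: compress the third sum.** This sum vanishes if $\tau=0$, so assume $\tau>0$. For $i\in I$ with $\Delta_i\ne0$, put $v_i=\sqrt d\,\Delta_i/|\Delta_i|$. Then

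$$\phi_{w_i}-\phi_{w_i^0}=\frac{|\Delta_i|}{\sqrt d}\int_0^1\partial_t\phi_{w_i^0+u\Delta_i+tv_i}\big|_{t=0}\,du.$$

By Lemma 2, the third sum in (5) lies within $\tau$ of $\int\phi_w\,d\eta(w)$, for a signed measure $\eta$ on $\{|w|\le4\sqrt d\}$. By Cauchy–Schwarz, its total variation satisfies

$$V\le L\sum_{i\in I}\frac{|b_i||\Delta_i|}{\sqrt d}\le L\tau\sqrt{\frac{S+1}{d}}.$$

We now apply Maurey's sampling argument (see Barron, 1993). Draw $M_1=\lceil V^2/\tau^2\rceil\le L(S+N)/d$ independent neurons from $|\eta|/V$. Give each the output weight $\pm V/M_1$, with the sign of $\eta$. The expected squared error is at most $CV^2/M_1\le C\tau^2$, so some draw achieves this bound. The readout parameters of these neurons have squared norm

$$\lambda V^2/M_1\le\lambda\tau^2\le|a|^2.$$

We have built a network within $C\varepsilon$ of $y$ with $Md+|\vartheta|^2\le L(S+N)$. If $M\le N$, it is a subnetwork and we are done. If $M>N$, then $Nd\le L(S+N)$. In that case $f$ itself, whose cost is $O(Nd+S)$, is a suitable subnetwork. ∎

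## C Posterior Bounds

We prove Theorem 2. Let $\mathbf y$ be the label vector and $\tilde K_{\mu\nu}=\lambda^{-1}\sum_i\phi_{w_i}(x_\mu)\phi_{w_i}(x_\nu)$. Integrating out the readouts gives

$$Z=\mathbb E_W\Big[\det(I+\tilde K/\kappa)^{-1/2}\,e^{-\mathbf y^\top(\tilde K+\kappa I)^{-1}\mathbf y/2}\Big].\tag{6}$$

The arithmetic–geometric mean inequality and Jensen's inequality yield

$$Z\ge e^{-|\mathbf y|^2/2\kappa}\big(1+\mathbb E_W\operatorname{tr}\tilde K/(P\kappa)\big)^{-P/2}.$$

By Markov's inequality, $|\mathbf y|^2\le P\log d$ and $\mathbb E_W\operatorname{tr}\tilde K\le Pd^C$ with probability $1-o(1)$. On that event $\pi\le e^{CP\log d}p_0$. Part (i) now follows from Theorem 1(b). Part (iii) follows from Lemma 1, applied conditionally on $a$ with $k$ chosen as in B.3.

For (ii), restrict the prior to $\{\|f-y\|\le2\varepsilon\}$ and apply Jensen's inequality. With Theorem 1(a), this gives

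$$\mathbb E[-\log Z]\le S(2\varepsilon)+2P\varepsilon^2/\kappa=o(P).$$

Since $Z\le1$, it follows that $-\log Z=o(P)$ in probability.

Fix $\delta>0$. If $f$ has truncated error at least $\delta$, then $\mathbb E_xe^{-(f-y)^2/2\kappa}\le1-c\delta$. The unnormalized posterior mass of all such $f$ therefore has expectation at most $e^{-c\delta P}$. Dividing by $Z$ shows that their posterior mass tends to zero.

If $g=f-y$ is a polynomial of bounded degree, (T3) gives $\mathbb E_x\min(1,g^2)\ge c\min(1,\|g\|^2)$. This removes the truncation. ∎

## D The Memorization Energy

We prove Theorem 3. Hermite-weighted directions were used for memorization by Daniely (2020) and Bubeck et al. (2020). We use them to build a *law* on near-interpolators that is close to the prior in divergence. Since $Z$ increases with $\kappa$, we may take $\kappa=d^{-s}$. Note also that $P\le d^{s+1}$.

**Inputs to the last hidden layer.** Write its pre-activations as $w_i\cdot\xi_\nu$, where the $w_i$ are standard Gaussian. With $\rho=C\log d/\sqrt d$ and a constant $q_*>0$, we claim that

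$$\big||\xi_\nu|^2-q_*\big|\le\rho,\qquad |\xi_\mu\cdot\xi_\nu|\le\rho\quad(\mu\ne\nu).\tag{7}$$

For the vectors $x_\nu/\sqrt d$, this holds with probability $1-o(1)$. In each later layer, a Gram entry is an average of at least $d$ bounded, conditionally independent terms. Its mean is a Lipschitz function of the previous Gram entries, and it vanishes at zero correlation because $\sigma$ is odd. Hoeffding's inequality and a union bound then propagate (7) with prior probability at least $1/2$. From now on we condition on the earlier layers.

Since $\sigma$ is not a polynomial, we can fix $k$ with $\mathbb E\sigma^{(k)}(\sqrt{q_*}G)\ne0$ and $P\rho^{k-1}\to0$.

**Case 1: $P\chi\le N/\log^2d$.** The second-moment matrix of $(\sigma(w\cdot\xi_\nu))_\nu$ dominates its degree-$k$ Hermite part. That part has diagonal entries at least $c$ and off-diagonal entries $O(\rho^k)$, so it dominates $cI/2$. By (T4), $\tilde K\succeq cI/(4\chi)$ with probability at least $1/2$. Then (6) gives $-\log Z\le LP\chi\le L\mathcal M$.

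**Case 2: $P\chi>N/\log^2d$.** Let $Q=\max(P,\sqrt{P\lambda})$. Then

$$Q\le L\mathcal M,\qquad N\le LQ,\qquad \lambda P/Q\le Q.$$

Divide the neurons into $\Theta(\log d)$ nearly equal groups, enough for successive halvings to take $(\log d)^s$ below $\sqrt\kappa$. Suppose the earlier groups leave a residual $e\in\mathbb R^P$ with $|e|_\infty\le B$, where $B$ is the current scheduled bound. We draw the next group, of size $N'$, so as to halve this bound. If an earlier group failed, we use $e=0$ in the construction.

*Construction.* Fix a large integer $J$. Fix a finitely supported signed measure $\eta$ on $[-1,1]$ with $\int t^jd\eta=\mathbf 1_{j=1}$ for $0\le j<J$, and let $V$ be its total variation. For each neuron, independently draw $t\sim|\eta|/V$, a uniform $U\in[1/2,3/2]$, and standard Gaussian vectors $g,g'$. Set

$$b=b_0U\operatorname{sgn}\eta(\{t\}),\qquad b_0=\frac{B\sqrt{P/Q}}{\sqrt{N'}\log d},$$

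$$w=\frac{g+g'}{\sqrt2}+t\Delta,\qquad \Delta=\sum_\nu z_\nu\,He_{k-1}\Big(\frac{g\cdot\xi_\nu}{|\xi_\nu|}\Big)\xi_\nu .$$

To choose $z$, let $h_\mu=(g+g')\cdot\xi_\mu/\sqrt2$. Integration by parts gives $\mathbb E[\sigma'(h_\mu)\,\Delta\cdot\xi_\mu]=(\Gamma z)_\mu$, where

$$\Gamma_{\mu\nu}=\frac{(\xi_\mu\cdot\xi_\nu)^k}{(\sqrt2|\xi_\nu|)^{k-1}}\,\mathbb E\sigma^{(k)}(h_\mu).$$

By (7), $\Gamma$ is diagonally dominant and its inverse is bounded on $\ell^\infty$. Take $z=V\Gamma^{-1}e/(b_0N')$, so that $|z|_\infty^2\le LQ/(PN)$.

The Hermite variables in $\Delta$ have a covariance matrix of bounded operator norm. Hence

$$\mathbb E|\Delta|^2\le\frac{LQ}{N},\qquad \mathbb E(\Delta\cdot\xi_\mu)^2\le C|z|_\infty^2(1+P\rho^2)\le Ld^{-\gamma}.$$

*The residual halves.* By Taylor's theorem and (T3), the mean output of the group on input $\mu$ is

$$e_\mu+O\big(N'b_0\,(Ld^{-\gamma})^{J/2}\big).$$

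For $J$ large, the error term is below $B/4$. Since $N'b_0^2\le B^2/\log^2d$, Hoeffding's inequality bounds all $P$ fluctuations by $B/4$, except with probability $e^{-c\log^2d}$.

*The divergence is small.* Compare with the same construction in which $\Delta=0$ and $a=\sqrt\lambda\,b$ is an independent standard Gaussian. That construction yields the prior. Given $t$ and $g$, the shift of $w$ costs at most $|\Delta|^2$. The uniform law of $a$ costs at most $C\log d+C\lambda b_0^2$. By the chain rule, all groups together cost at most

$$L\,(Q+N+\lambda P/Q)\le L\mathcal M.$$

Under the resulting law, the final residual is bounded by $\sqrt\kappa$ with probability at least $1/2$. By data processing, this event has prior probability at least $e^{-L\mathcal M}$. The likelihood on it is at least $e^{-P/2}$, so $Z\ge e^{-L\mathcal M}$. Finally, $\pi\le p_0/Z$. ∎

## E Proofs for the Examples

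### E.1 Many features

The third Hermite component of an $M$-neuron network is a tensor whose $d\times d^2$ flattening has rank at most $M$. The target's flattening has $r$ equal nonzero singular values. Thus $\|f_\vartheta-y\|^2\ge1-M/r$, which gives $\mathcal C(\varepsilon)\ge N+3rd/4$.

Conversely, Lemma 2 at $w=0$ represents $x_j$ and $x_j^3$ by $L$ neurons, with coefficients at most $L$ and superpolynomially small error. Summing over $j$ gives $\mathcal C(\varepsilon)\le L(N+rd)$. ∎

### E.2 Proof of Theorem 4

We compare volume exponents, as in singular learning theory (Watanabe, 2009). In this proof, constants may depend on $n,N,P$ and $\lambda$. Those written $c_x$ also depend on the training inputs and are almost surely positive. We use the identity

$$24\,uvz=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'(u+\epsilon v+\epsilon'z)^3.\tag{8}$$

**Sufficiency.** By (8), a subnetwork with $4r_n\le N$ neurons represents $y$ exactly. Put $\Lambda=N+4r_nd$. The event of B.2, taken with $\delta=\sqrt\kappa$, gives $Z\ge c_x\kappa^{\Lambda/2}$.

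If $\|f-y\|>\kappa^{1/4}$, then (T3) gives

$$\mathbb E_xe^{-(f-y)^2/2\kappa}\le C\big(\sqrt\kappa/\|f-y\|\big)^{1/3}\le C\kappa^{1/12}.$$

The unnormalized posterior mass of these networks therefore has expectation $O(\kappa^{P/12})$. This is $o(\kappa^{\Lambda/2})$ when $P>6\Lambda$.

**A lower bound on $Z$.** Let $P\le n^5$, and represent $y$ by the schoolbook formula. For each $(i,j,k)$, four neurons compute $(X_1)_{ij}(X_2)_{jk}$ times a linear form in $X_3$. This form can be varied freely by changing their weights.

The derivatives of $f$ at this point therefore include $n^5$ distinct monomials. Almost surely, their values on the training inputs form a matrix of rank $P$. So the map from weights to training outputs is a submersion at an interpolating point, and

$$Z\ge c_x\kappa^{P/2}.\tag{9}$$

**An upper bound on the prior mass.** Write $r=\underline r_n$. We claim that, as $t\to0$,

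$$p_0[\|f-y\|\le t]\le Ct^{rn^2/2}.\tag{10}$$

Project onto the monomials with one variable from each matrix. The network becomes $F=\sum_ig_i\otimes z_i$. Here each $g_i\in\mathbb R^{n^2}\otimes\mathbb R^{n^2}$ has rank at most one, and the $z_i\in\mathbb R^{n^2}$ are standard Gaussians independent of the $g_i$. The target becomes a tensor $T$ of border rank $r$. Its distance $\delta_0$ from the tensors of rank below $r$ is positive.

Select $r$ of the $g_i$ greedily, each time taking the one farthest from the span of those already selected. Let $\varrho_1\ge\dots\ge\varrho_r$ be the successive distances. Every $g_i$ lies within $\varrho_r$ of the span of the first $r-1$ selected vectors. Hence $F$ lies within $\varrho_r\sum_i|z_i|$ of a tensor of rank below $r$.

The probability that $\sum_i|z_i|>t^{-1/2}$ is smaller than any power of $t$. Outside this event, $|F-T|\le t\le\delta_0/2$ forces $\varrho_r\ge\delta_0\sqrt t/2$.

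Condition on vectors $g_i$ with this property, and on the unselected $z_i$. Contract $F$ with the Gram–Schmidt basis of the selected vectors. The result is a triangular affine function of the selected $z_i$, with diagonal $\varrho_1,\dots,\varrho_r$. Its density on $\mathbb R^{rn^2}$ is thus at most $\varrho_r^{-rn^2}$. So $|F-T|\le t$ has conditional probability at most $C(t/\varrho_r)^{rn^2}$, which proves (10).

Combining (9) and (10),

$$\pi[\|f-y\|\le\kappa^{1/4}]\le Cc_x^{-1}\kappa^{rn^2/8-P/2}.$$

This tends to zero when $P<rn^2/4$, a range contained in $P\le n^5$. Since $N\le n^4$ and $\omega\ge2$, both thresholds are $n^{2+\omega+o(1)}$. ∎

### E.3 The alignment energy

Let $U_i,V_i,W_i$ be the three matrix blocks of $w_i$. For $\sigma(z)=z^3$ and $\lambda=N$,

$$A_f=6(Nd^3n^3)^{-1/2}\sum_ia_i\operatorname{tr}(U_iV_iW_i).$$

Require $a_1$ and the $(1,1)$ entries of $U_1,V_1,W_1$ to exceed $(Nd^3n^3)^{1/8}$. This event has probability at least $\exp(-C(Nn^9)^{1/4})$.

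Given this event, the other terms containing $(W_1)_{11}$ have a symmetric sum. The terms not containing it have a conditionally centered Gaussian sum. Both sums are nonnegative with probability at least $1/4$, and then $A_f\ge1$. Since $N\le n^4$, we obtain $E(\alpha)=O(d^{13/8})$ for $\alpha\le1$. ∎

### E.4 Proof of Corollary 5

Suppose $y$ is a sum of $r$ products of three unit linear forms, with coefficients $t_j$. Assume that $r$ and the $t_j$ are polynomially bounded and that $Lr\le N$. Both activations have $\sigma'''(0)\ne0$, so (8) and Lemma 2 give

$$\mathcal C(1/d)\le N+L\Big(rd+\lambda\sum_jt_j^2\Big).\tag{11}$$

In the scheme of Strassen (1969), the product of the squared norms of the three factors is $8$ for one term and $4$ for each of the other six. These sum to $32$, compared with $8$ for the schoolbook scheme. Use $k$ levels of Strassen's scheme, followed by schoolbook multiplication. Then $r=n^3(7/8)^k$ and $\sum_jt_j^2=4^k$.

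Choose $k=\lfloor2\log n/\log(32/7)\rfloor\le\log_2n$. For $\lambda=N$, (11) becomes

$$\mathcal C(1/d)\le L\,n^{3+2\log4/\log(32/7)}\le Ld^{2.413}.$$

This proves (a).

For (b), we may assume $\omega+\gamma<3$. Fix a scheme of rank at most $n_0^{\omega+\gamma}$ for some size $n_0\ge2$, and apply it recursively with zero padding. This gives $r=O(n^{\omega+\gamma})$ and $\sum_jt_j^2\le n^{C(\gamma)}$. For $s$ large, (11) is at most $Ld^{1+(\omega+\gamma)/2}$, and Theorem 2(ii) applies. ∎
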